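# SUPER-RESOLUTION BY SOBOLEV PENALTIES IN GAUSSIAN INSTRUMENTAL VARIABLE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the order $l$ of a Sobolev penalty can change the degree of ill-posedness of a nonparametric instrumental variable regression. It does so in the Gaussian design with one endogenous regressor mapped to $[0,1]$ by the normal cdf. For this design we compute the geometric decay rate of the spectrum, and a resolution constant $\omega_l$ that increases to infinity with $l$. For nonconstant trigonometric polynomials, the optimal Mean Integrated Square Error of the Tikhonov estimator with known operator is $\exp\{-(2\omega_l+o(1))\sqrt{\log T\log\log T}\}$. Each additional derivative in the penalty thus improves the rate. On the unit Sobolev ball of order $l\ge1$, the minimax risk is equivalent to $(2\pi\omega_l^2\log T)^{-l}$. The Sobolev penalty attains this constant and the $L^2$ penalty does not. If the order grows with the sample size, the expected $L^2$ error is $T^{-1/3+o(1)}$ for functions whose derivatives grow at most geometrically, and this exponent is minimax. The upper bounds for Sobolev penalties also hold with an estimated operator.

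*Keywords and phrases:* Instrumental Variable, Tikhonov Regularization, Severe Ill-posedness, Minimax Constant, Super-resolution.

*JEL classification:* C13, C14, C26.

## 1 Introduction

Nonparametric instrumental variable (IV) regression requires the inversion of a compact operator (Newey and Powell, 2003). Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) stabilize the inversion with an $L^2$ penalty. Gagliardini and Scaillet (GS, 2012) use a Sobolev penalty instead, and call the result the Tikhonov Regularized (TiR) estimator.

GS compare the Mean Integrated Square Error (MISE) under the two penalties in two examples where both are diagonal in the same basis. The rates coincide there, and the general comparison is left open. In their simulations the Sobolev penalty does much better. Expecting equal rates, they suggest that constants explain the difference.

However, their Gaussian example keeps the regressor on the real line. Their simulations and their empirical application map it to $[0,1]$ by the normal cdf, and penalize derivatives on that scale. This suggests the question of the present paper: can the order of the penalty change the degree of ill-posedness itself, and hence the rate of convergence?

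We show that it does in the design of those simulations. First, the order $l$ changes the geometric decay rate of the spectrum. Second, for trigonometric polynomials, such as the sine function simulated by GS, each increase of $l$ strictly improves the rate. The same holds along a subsequence of sample sizes for every analytic function whose composition with the normal cdf is not entire. Third, we find the exact minimax constant on Sobolev balls and the exact inefficiency of the $L^2$ penalty. Fourth, a penalty of growing order turns the subpolynomial rate for the sine function into a polynomial one.

Most of the related theory assumes a link condition, which compares the operator with a function of the smoothness scale. Examples are Natterer (1984), Nair, Pereverzev and Tautenhahn (2005), Chen and Reiss (2011), and recently Meunier, Li, Christensen and Gretton (2024) and Baquet and Van Bever (2026). In that theory a higher order can improve the rate by postponing saturation. The gain found here has another source, since our lower bounds for the $L^2$ penalty hold for every spectral filter. Proposition 1 also rules out a two-sided link condition in the Sobolev scale.

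Hoderlein and Holzmann (2011) study the Gaussian design through its Hermite expansion. Sharp constants for severely ill-posed problems are known in diagonal models (Golubev and Khasminskii, 1999; Cavalier, Golubev, Lepski and Tsybakov, 2004). Our mechanism is a relative of super-resolution from a known support in optics (Bertero and Pike, 1982). We know of no earlier computation of the rates and constants below.

We treat one endogenous regressor and no exogenous regressor. Lower bounds for specific penalties refer to the MISE formula of GS. Our feasible estimator has a series first stage, and we do not analyze their kernel first stage.

Section 2 derives the spectrum and Section 3 defines the estimator. Sections 4, 5 and 6 treat analytic functions, Sobolev balls and penalties of growing order. Section 7 gives numerical values. All proofs are in the Appendices.

## 2 Ill-posedness in the Gaussian design

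Let $\phi$ and $\Phi$ be the standard normal pdf and cdf. We observe $T$ i.i.d. copies $(Y_t,X_t,Z_t)$ of $(Y,X,Z)$.

**Assumption 1:** *$Y=\varphi_0(X)+U$ with $E[U|Z]=0$ and $E[U^2|Z]\le1$. Moreover $X=\Phi(X^*)$ and $X^*=\varrho Z+\sigma V$, where $Z,V$ are independent standard normal, $0<\varrho<1$ and $\sigma^2=1-\varrho^2$.*

Assumption 1 is maintained throughout, with $\varrho$ fixed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of both $L^2[0,1]$ and $L^2(P_Z)$. The Sobolev space $H^l=H^l[0,1]$ has norm $\|\varphi\|_l^2=\sum_{k\le l}\|\nabla^k\varphi\|^2$, so that $l=0$ gives $L^2$.

Let $A\varphi=E[\varphi(X)|Z]$, and let $A^*$ be its adjoint with respect to $H^l$. The operator $A^*A$ has eigenvalues $\nu_{l,1}\ge\nu_{l,2}\ge\cdots$ and $H^l$-orthonormal eigenfunctions $\phi_{l,j}$. For $l=0$ these are $\varrho^{2(j-1)}$ and $H_{j-1}\circ\Phi^{-1}$, where the $H_j$ are the orthonormal Hermite polynomials.

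Define $\alpha_0=-2\log\varrho$, and $\alpha_l,\omega_l>0$ by

$$\cosh\alpha_l=\cosh\alpha_0+2l\sinh\alpha_0,\qquad \omega_l^2=\frac{\sinh\alpha_l}{\alpha_l\sinh\alpha_0}.\tag{1}$$

Both sequences increase strictly to infinity, because $\sinh(\alpha)/\alpha$ is increasing and unbounded.

**Proposition 1:** *For each $l\ge0$, $\nu_{l,j}\asymp j^{-l}e^{-\alpha_lj}$ as $j\to\infty$.*

In the Gaussian example of GS, the Sobolev norm only multiplies the eigenvalues by a power of $j$. Here it changes the exponent.

It follows that, for $l\ge1$, no orthonormal basis $(g_j)$ and decreasing sequence $(\gamma_j)$ satisfy both $\|\varphi\|_l^2\asymp\sum j^{2l}\langle\varphi,g_j\rangle^2$ and $\|A\varphi\|^2\asymp\sum\gamma_j\langle\varphi,g_j\rangle^2$. Otherwise the min-max principle would give $\nu_{l,j}\asymp j^{-2l}\nu_{0,j}$.

A faster decay might suggest a slower rate. The following interpretation, which the proofs do not use, explains why the opposite holds. A bound on derivatives in $X$ forces a function to be nearly flat in the tails of $X^*$. With regularization parameter $\lambda$, the estimator recovers only about $\log(1/\lambda)/\alpha_l$ coefficients, but it spends them on a shorter range of $X^*$. Near the center it then resolves frequencies up to $\omega_l\sqrt{\log(1/\lambda)}$.

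## 3 The estimator and its Mean Integrated Square Error

Put $\mathcal R_\lambda=(\lambda+A^*A)^{-1}A^*$ and $\varphi_\lambda=\mathcal R_\lambda A\varphi_0$. The regularization bias is $\mathcal B_\lambda=\varphi_\lambda-\varphi_0$. The asymptotic MISE formula of GS is

$$M_{T,l}(\lambda)=\frac1T\sum_{j\ge1}\frac{\nu_{l,j}}{(\lambda+\nu_{l,j})^2}\|\phi_{l,j}\|^2+\|\mathcal B_\lambda\|^2.\tag{2}$$

It is the exact MISE when $A$ is known and $A\varphi_0$ is observed in white noise of level $T^{-1/2}$. We take it as a benchmark and do not use the regularity conditions of GS. Let $M^*_{T,l}=\inf_{\lambda>0}M_{T,l}(\lambda)$.

A spectral filter shrinks each coefficient $\theta_j(\varphi)=\langle\varphi,H_j\circ\Phi^{-1}\rangle$ by a deterministic factor. This covers the $L^2$ penalty, Landweber iteration and spectral cut-off. With $\theta_j=\theta_j(\varphi_0)$, the MISE of the best filter for a given $\varphi_0$ is

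$$O_T=\inf_{(f_j)}\sum_{j\ge0}\Big\{(1-f_j)^2\theta_j^2+\frac{f_j^2}{T\varrho^{2j}}\Big\}=\sum_{j\ge0}\frac{\theta_j^2}{1+T\varrho^{2j}\theta_j^2}\le M^*_{T,0}.\tag{3}$$

For a feasible estimator, let $K=\lceil(\log T)^2\rceil$ and

$$\hat A\varphi=\sum_{j<K}\Big(\frac1T\sum_t\varphi(X_t)H_j(Z_t)\Big)H_j,\qquad \hat r=\sum_{j<K}\Big(\frac1T\sum_tY_tH_j(Z_t)\Big)H_j.$$

**Definition 1:** *For $l\ge1$, the feasible TiR estimator $\hat\varphi_l$ minimizes $\|\hat A\varphi-\hat r\|^2+\lambda_T\|\varphi\|_l^2$ over $H^l$, where $\lambda_T=T^{-1}\exp\{(\log T)^{3/4}\}$.*

The estimator uses the normality of $Z$, but not the value of $\varrho$.

**Proposition 2:** *If $l\ge1$ and $\varphi_0\in H^l$, then $E\|\hat\varphi_l-\varphi_{\lambda_T}\|_l^2\le C(1+\|\varphi_0\|_l^2)K/(T\lambda_T)$, where $C$ depends only on $\varrho$.*

## 4 Rates of convergence for analytic functions

Let $\varphi_0$ be real analytic on the closed interval $[0,1]$. Let $y_0\in(0,\infty]$ be the supremum of the $y$ such that $\varphi_0\circ\Phi$ extends holomorphically to the strip $|\mathrm{Im}\,x|<y$.

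We have $y_0<\infty$ whenever $\varphi_0$ is meromorphic on $\mathbb C$ with a pole, as for a logistic curve. Indeed, $\Phi$ takes every complex value, by Picard's theorem and the symmetry $\Phi(-x)=1-\Phi(x)$.

**Proposition 3:** *Fix $l\ge0$.*

(i) *If $\varphi_0$ is real analytic on $[0,1]$ and $y_0<\infty$, then*
$$\limsup_{T\to\infty}\frac{\log M^*_{T,l}}{\sqrt{\log T}}=-2y_0\omega_l.$$

(ii) *If $\varphi_0$ is a nonconstant trigonometric polynomial, with arbitrary real frequencies, then*
$$\lim_{T\to\infty}\frac{\log M^*_{T,l}}{\sqrt{\log T\log\log T}}=-2\omega_l.$$
*Moreover $\log\|\mathcal B_\lambda\|\sim-\omega_l\sqrt{L\log L}$ as $L=\log(1/\lambda)\to\infty$.*

*The statements on $M^*_{T,l}$ also hold for $O_T$ when $l=0$, and for $E\|\hat\varphi_l-\varphi_0\|^2$ when $l\ge1$.*

In case (ii), $M^*_{T,l+1}/M^*_{T,l}\to0$ for every $l$. The feasible estimator $\hat\varphi_1$ has a strictly faster rate than any spectral filter, even one chosen with knowledge of $A$ and $\varphi_0$. In case (i) the same comparisons hold along a subsequence.

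## 5 Efficiency on Sobolev balls

Let $\mathcal S_l$ be the set of distributions satisfying Assumption 1 with $\|\varphi_0\|_l\le1$.

**Proposition 4:** *Fix $l\ge1$. As $T\to\infty$:*

(i) *The minimax risk $\inf_{\check\varphi}\sup_{\mathcal S_l}E\|\check\varphi-\varphi_0\|^2$ over all estimators is equivalent to $(2\pi\omega_l^2\log T)^{-l}$. So are $\sup_{\mathcal S_l}E\|\hat\varphi_l-\varphi_0\|^2$ and $\inf_\lambda\sup_{\mathcal S_l}M_{T,l}(\lambda)$.*

(ii) *Both $\inf_\lambda\sup_{\mathcal S_l}M_{T,0}(\lambda)$ and $\sup_{\mathcal S_l}O_T$ are equivalent to $(2\pi\omega_0^2\log T)^{-l}$.*

The ratio of the worst-case risks under the two penalties therefore converges to

$$\Big(\frac{\omega_0}{\omega_l}\Big)^{2l}=\Big(\frac{\alpha_l\sinh\alpha_0}{\alpha_0\sinh\alpha_l}\Big)^l<1.\tag{4}$$

It tends to $1$ as $\varrho\to1$ and to $(2l+1)^{-l}$ as $\varrho\to0$. The Sobolev penalty thus gains more with a weak instrument than with a very strong one.

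## 6 A penalty of growing order

Since $\omega_l\to\infty$, no fixed order is best in Proposition 3. For $R\ge1$, let $\mathcal E_R$ be the set of distributions satisfying Assumption 1 with $\|\nabla^k\varphi_0\|\le R^k$ for all $k\ge0$.

**Proposition 5:** *Let $l_T=\lceil\log T/(3\log\log T)\rceil$. For each $R\ge1$,*

$$\sup_{\mathcal E_R}E\|\hat\varphi_{l_T}-\varphi_0\|=T^{-1/3+o(1)},\qquad \inf_{\check\varphi}\sup_{\mathcal E_R}E\|\check\varphi-\varphi_0\|=T^{-1/3+o(1)}.$$

The exponent does not depend on $\varrho$. The proof also determines the sieve measure of ill-posedness (Blundell, Chen and Kristensen, 2007) for polynomials in $X$: $\sup_{\deg p\le k}\|p\|/\|Ap\|=k^{k/2+o(k)}$.

## 7 Example

For a fixed value $x_1$ of their exogenous regressor, the simulations of GS have $\varrho^2=1/2$ and $\varphi_0(u)=\sin(\pi(x_1+u-1/2))$. Formulas (1) and (4) give:

| $l$ | 0 | 1 | 2 | 3 |
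|---|---|---|---|---|
| $\alpha_l$ | 0.693 | 1.670 | 2.126 | 2.435 |
| $\omega_l$ | 1.201 | 1.430 | 1.610 | 1.761 |
| $(\omega_0/\omega_l)^{2l}$ | – | 0.705 | 0.310 | 0.101 |

By Proposition 3 (ii), $M^*_{T,1}=(M^*_{T,0})^{\omega_1/\omega_0+o(1)}$ with $\omega_1/\omega_0\approx1.19$. The two penalties have different rates. The bias decays more slowly than any power of $\lambda$, so the source condition of GS fails for this function. Yet Proposition 5 applies with $R=\pi$ and yields a polynomial rate. These statements are asymptotic, and we make no claim about their accuracy at $T=1000$.

## Appendix 1: Notation and standard facts

Unless stated otherwise, $l$ is fixed, $\alpha=\alpha_l$, $\omega=\omega_l$, and

$$\kappa^2=\frac{\alpha\omega^2}2=\frac{\sinh\alpha}{2\sinh\alpha_0}.$$

Positive constants $C,c$ may depend on fixed parameters. Scalar products are extended bilinearly to complex functions.

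Write $g^\circ=g\circ\Phi$ and $\partial=d/dx$, so that $(\nabla g)^\circ=\phi^{-1}\partial g^\circ$. Let $(\cdot,\cdot)$ and $|\cdot|_2$ be the scalar product and norm of $L^2(\mathbb R)$. Let $h_j$, $j\ge0$, be the orthonormal Hermite functions with $h_0\propto e^{-\kappa^2x^2/2}$. The coefficients $[g]_j=(g^\circ\sqrt\phi,h_j)$ satisfy $\sum_j[g]_j^2=\|g\|^2$.

We use two standard facts (Thangavelu, 1993).

**B.1:** *The operator $\mathcal L=\partial+\kappa^2x$ satisfies $\mathcal Lh_j=\kappa\sqrt{2j}\,h_{j-1}$. Hence*
$$(\mathcal L^kf,h_{j-k})=(2\kappa^2)^{k/2}\{j!/(j-k)!\}^{1/2}(f,h_j).$$
*A polynomial of degree $k$ in $x,\partial$ maps $h_j$ to a combination of the $h_i$ with $|i-j|\le k$, with coefficients $O((1+j)^{k/2})$. Also $\sum_j(1+j)^l(f,h_j)^2\asymp\sum_{i+k\le l}|x^i\partial^kf|_2^2$.*

**B.2 (Mehler's formula):** *For $\tau>0$ and some $C_\tau>0$,*
$$\sum_je^{-\tau j}h_j(x)h_j(x')=C_\tau\exp\Big\{-\frac{\kappa^2}2\Big[(x^2+x'^2)\coth\tau-\frac{2xx'}{\sinh\tau}\Big]\Big\}.$$

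## Appendix 2: Characterization of the operator

### A.2.1 Spectrum (proof of Proposition 1)

The diagonalization of a Gaussian kernel under Gaussian weights is classical (see Zhu, Williams, Rohwer and Morciniec, 1998). We apply it with the weight that the Sobolev norm induces.

**Lemma A.1:** *We have $\kappa^2>l$. There is $s>0$ such that, for all $\varphi\in L^2[0,1]$,*
$$\|A\varphi\|^2=s^2\sum_{j\ge0}e^{-\alpha j}c_j(\varphi)^2,\qquad c_j(\varphi)=\int\varphi^\circ\phi^{1/2-l}h_j\,dx.$$

**Proof:** Let $\tau=\alpha/2$, $\tau_0=\alpha_0/2$ and $q=\frac12\coth\tau_0$. The kernel
$$G(z,x)=\sqrt{\phi(z)}\,\sigma^{-1}\phi\big((x-\varrho z)/\sigma\big)\,\phi(x)^{l-1/2}$$
is proportional to $\exp\{-\frac12[(l+q)x^2-xz/\sinh\tau_0+qz^2]\}$.

By (1), $\cosh^2\tau=(l+q)\sinh\alpha_0$, so $\kappa^2\coth\tau=l+q$. Setting $\tilde\kappa^2=q\tanh\tau$ gives $2\kappa\tilde\kappa/\sinh\tau=1/\sinh\tau_0$. By B.2,
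$$G(z,x)=s\sum_je^{-\tau j}\tilde h_j(z)h_j(x),$$
where the $\tilde h_j$ are the Hermite functions of scale $\tilde\kappa$.

The functions $w_j=\tilde h_j/\sqrt\phi$ form an orthonormal basis of $L^2(P_Z)$. Since $\langle A|\varphi|,|w_j|\rangle<\infty$, Fubini's theorem gives $\langle A\varphi,w_j\rangle=se^{-\tau j}c_j(\varphi)$. Parseval's identity yields the formula.

Finally, $\kappa^2>(l+q)\tanh^2\tau=l+q-1/\sinh\alpha_0>l$, because $q\sinh\alpha_0=\cosh^2\tau_0>1$. ∎

If $\varphi^\circ=\phi^{l-1/2}f$, then $(\nabla^k\varphi)^\circ=\phi^{l-k-1/2}\mathcal Q_kf$. Here $\mathcal Q_k$ is a polynomial of degree $k$ in $x,\partial$ whose term of highest order in $\partial$ is $\partial^k$. So $\|\nabla^k\varphi\|=|\phi^{l-k}\mathcal Q_kf|_2$, and B.1 gives

$$\|\varphi\|_l^2\le C\sum_j(1+j)^l|(f,h_j)|^2.\tag{5}$$

For $\varphi\in C_c^\infty(0,1)$, Hardy's inequality gives $\|(u(1-u))^{k-l}\nabla^k\varphi\|\le C\|\varphi\|_l$ for $k\le l$. Since $\Phi(1-\Phi)\asymp\phi/(1+|x|)$, this reads $|(1+|x|)^{l-k}\mathcal Q_kf|_2\le C\|\varphi\|_l$. Induction on $k$ gives the same bound with $\partial^k$ in place of $\mathcal Q_k$. By B.1, the reverse of (5) holds on the closure of $C_c^\infty(0,1)$, which has codimension $2l$ in $H^l$.

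We now apply the min-max principle with Lemma A.1. The choice $f\in\mathrm{span}(h_0,\dots,h_{j-1})$ gives $\nu_{l,j}\ge cj^{-l}e^{-\alpha j}$. Imposing $c_0=\dots=c_{j-1}=0$ on the closure of $C_c^\infty(0,1)$ gives $\nu_{l,j+2l+1}\le Cj^{-l}e^{-\alpha j}$. Proposition 1 follows. ∎

### A.2.2 Stability inequalities

**Lemma A.2:** *For $v\in H^l$, $|[\nabla^lv]_j|\le C(1+j)^{l/2}e^{\alpha j/2}\|Av\|$.*

**Proof:** We have $[\nabla^lv]_j=\langle\nabla^lv,g\rangle$ with $g^\circ=\phi^{-1/2}h_j$. Moreover $(\nabla^kg)^\circ=\phi^{-k-1/2}\mathcal P_kh_j$, with $\mathcal P_k$ a polynomial of degree $k$ in $x,\partial$. As $\kappa^2>l$, these derivatives vanish at $0$ and $1$ for $k<l$. Integrating by parts gives
$$[\nabla^lv]_j=(-1)^l\int v^\circ\phi^{1/2-l}\mathcal P_lh_j\,dx.$$
We conclude by B.1 and Lemma A.1. ∎

Let $N_k(v)^2=\sum_{j<k}\theta_j(v)^2$, so that $N_k(v)\le\varrho^{-k}\|Av\|$. The next lemma uses the sign-change argument for Chebyshev systems (Karlin, 1968).

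**Lemma A.3:** *There is $C$, depending only on $\varrho$, such that for all $k\ge1$:*

(i) *$\|p\|_\infty\le C^kk^{k/2}N_k(p)$ for every polynomial $p$ of degree less than $k$;*

(ii) *$\|v\|\le\|\nabla^kv\|/(k-1)!+C^kk^{k/2}\|Av\|$ for every $v\in H^k$.*

**Proof:** (i) Let $p\ne0$, and let $x_i$ be the sign changes of $p^\circ$. There are fewer than $k$ of them. Put $Q(x)=\pm\prod_i(x-x_i)/(1+|x_i|)$, with the sign such that $p^\circ Q\ge0$. Since $|Q(x)|\le(1+|x|)^k$, we have $E[p(X)Q(X^*)]\le C^kk^{k/2}N_k(p)$. On the other hand, Jensen's inequality gives
$$E[p(X)Q(X^*)]\ge2\phi(1)\exp\Big\{\frac12\int_{-1}^1\log|p^\circ Q|\,dx\Big\}.$$
The integrals over $[-1,1]$ of $\log\{|x-z|/(1+|z|)\}$ and $\log\{|\Phi(x)-z|/(1+|z|)\}$ are bounded below uniformly in $z\in\mathbb C$. Write $p=a\prod_i(u-z_i)$. The right side is then at least $C^{-k}|a|\prod_i(1+|z_i|)\ge C^{-k}\|p\|_\infty$.

(ii) By (i), there is a polynomial $p$ of degree less than $k$ with $\theta_j(p)=\theta_j(v)$ for $j<k$, and $\|p\|_\infty\le C^kk^{k/2}\|Av\|$. The function $f=v-p$ has at least $k$ zeros in $(0,1)$. Otherwise some $Q$ of degree less than $k$ would give $E[f(X)Q(X^*)]>0$.

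By Rolle's theorem $\nabla^{k-1}f$ has a zero, so $\|\nabla^{k-1}f\|_\infty\le\|\nabla^kv\|$. The interpolation remainder at $k-1$ zeros of $f$ gives $\|f\|_\infty\le\|\nabla^{k-1}f\|_\infty/(k-1)!$. ∎

Let $\Lambda$ be a bounded linear functional on $H^l$. By Lemma A.3 (i), there is a unique $b\in\mathbb R^l$ such that $\Lambda-\sum_{j<l}b_j\theta_j$ vanishes on polynomials of degree less than $l$. By Taylor's formula, there is then $\eta\in L^2$ with
$$\Lambda(v)=\sum_{j<l}b_j\theta_j(v)+\langle\eta,\nabla^lv\rangle.$$
Expand the last term in the coefficients $[\cdot]_j$, and use Lemma A.2 for $j<n$. For every $n\ge1$,

$$|\Lambda(v)|\le\|v\|_l\Big(\sum_{j\ge n}[\eta]_j^2\Big)^{1/2}+C(\|\eta\|+|b|)\,n^{l/2}e^{\alpha n/2}\|Av\|.\tag{6}$$

With $Ig(u)=\int_u^1g$ and $P_b=\sum_{j<l}b_jH_j\circ\Phi^{-1}$, the two cases that we need are

$$\eta=I^l(\chi-P_b)\ \text{ if }\Lambda=\langle\chi,\cdot\rangle,\qquad \eta=\sum_{k\le l}I^{l-k}\nabla^k\varphi_0-I^lP_b\ \text{ if }\Lambda=\langle\varphi_0,\cdot\rangle_l.\tag{7}$$

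## Appendix 3: Proof of Propositions 2–4

### A.3.1 Estimation of the operator (proof of Proposition 2)

Let $\hat u=\hat r-\hat A\varphi_0$, and let $\Delta$ be the norm of $\hat A-A$ as an operator on $H^l$. Then $E\|\hat u\|^2\le K/T$.

Any orthonormal basis $(g_i)$ of $H^l$ satisfies $\sum_ig_i(u)^2\le2$, since $\|g\|_\infty^2\le2\|g\|_1^2$. Hence the Hilbert–Schmidt norm of $\hat A-E\hat A$ has second moment at most $2K/T$. The norm of $A-E\hat A$ is at most $\varrho^K$. Therefore $E\Delta^2\le CK/T$, uniformly in $l\ge1$.

With $\lambda=\lambda_T$,

$$\hat\varphi_l-\varphi_0=(\lambda+\hat A^*\hat A)^{-1}\hat A^*\hat u-\lambda(\lambda+\hat A^*\hat A)^{-1}\varphi_0.\tag{8}$$

We use the resolvent identity, the decomposition $A^*A-\hat A^*\hat A=\hat A^*(A-\hat A)+(A-\hat A)^*A$, and the bound $1/(2\sqrt\lambda)$ on the norms of $\mathcal R_\lambda$ and of its estimate. They give
$$\|\hat\varphi_l-\varphi_\lambda\|_l\le(\|\hat u\|+\Delta\|\varphi_0\|_l)/\sqrt\lambda.$$
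Squaring and taking expectations proves the claim. ∎

### A.3.2 Upper bounds on the bias

In this subsection $L=\log(1/\lambda)\to\infty$ and $n=\lceil(1-\epsilon)L/\alpha\rceil$, for a fixed $\epsilon\in(0,1)$. Thus $2\kappa^2n\sim(1-\epsilon)\omega^2L$ and $n^{l/2}e^{\alpha n/2}\sqrt\lambda=O(\lambda^{\epsilon/3})$.

**Lemma A.4:** *Let $l\ge1$, and let the scale $\kappa>0$ be arbitrary. Let $J$ be a bounded operator from a Hilbert space into $H^l$ such that $\nabla^lJ$ is a contraction plus a compact operator. Then, uniformly over unit vectors $\chi$,*
$$\sum_{j\ge n}[J\chi]_j^2\le(1+o(1))(4\pi\kappa^2n)^{-l}.$$

**Proof:** Let $\eta=J\chi$. For some polynomials $p_k$,
$$\mathcal L^l(\eta^\circ\sqrt\phi)=\phi^{l+1/2}(\nabla^l\eta)^\circ+\sum_{k<l}p_k\phi^{k+1/2}(\nabla^k\eta)^\circ.$$
The sum is a compact operator in $\chi$, because $H^l$ embeds compactly in $C^{l-1}[0,1]$. The first term has norm at most $(2\pi)^{-l/2}\|\nabla^l\eta\|$. So the left side is an operator of norm at most $(2\pi)^{-l/2}$ plus a compact operator.

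The projection on $\{h_j:j\ge n-l\}$ tends strongly to zero, so it sends the compact part to zero in norm. By B.1, $\{2\kappa^2(n-l)\}^l\sum_{j\ge n}[\eta]_j^2\le(2\pi)^{-l}+o(1)$. ∎

**Lemma A.5:** *Let $l\ge1$, and let the penalty have order $m\in\{0,l\}$. Then*
$$\sup_{\|\varphi_0\|_l\le1}\|\mathcal B_\lambda\|^2\le(1+o(1))(2\pi\omega_m^2L)^{-l}.$$

**Proof:** Let $m=l$. Then $\|\mathcal B_\lambda\|_l\le1$ and $\|A\mathcal B_\lambda\|\le\sqrt\lambda$. Apply (6) with $v=\mathcal B_\lambda$ and $\Lambda=\langle\chi,\cdot\rangle$, $\|\chi\|=1$. By (7), $\nabla^l\eta=(-1)^l(\chi-P_b)$, and $\chi\mapsto P_b$ has finite rank. So Lemma A.4 applies to $\chi\mapsto\eta$. Take the supremum over $\chi$, and let $\epsilon\to0$.

Let $m=0$, and define $n$ with $\alpha_0$. Then $\|\mathcal B_\lambda\|^2\le\lambda^2\varrho^{-4n}+\sum_{j\ge n}\theta_j^2$. For the scale $\kappa^2=1/2=\alpha_0\omega_0^2/2$ we have $\theta_j=[\varphi_0]_j$. Apply Lemma A.4 with $J$ the identity, and let $\epsilon\to0$. ∎

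Part (i) of the next lemma rests on a decay of Hermite coefficients that goes back to Hille (1940).

**Lemma A.6:** *In case (i) of Proposition 3, $\log\|\mathcal B_\lambda\|\le-(1-o(1))y_0\omega\sqrt L$. In case (ii), $\log\|\mathcal B_\lambda\|\le-(1-o(1))\omega\sqrt{L\log L}$.*

**Proof:** The normal equation gives $\|\mathcal B_\lambda\|_l^2+\|A\mathcal B_\lambda\|^2/\lambda=-\langle\varphi_0,\mathcal B_\lambda\rangle_l$. Applying (6) to $\Lambda=\langle\varphi_0,\cdot\rangle_l$ yields

$$\|\mathcal B_\lambda\|_l\le\Big(\sum_{j\ge n}[\eta]_j^2\Big)^{1/2}+C\lambda^{\epsilon/3}.\tag{9}$$

We first bound $\eta^\circ$ on a strip $|\mathrm{Im}\,x|\le y$ with $y<y_0$. The functions $(\nabla^k\varphi_0)^\circ$ are holomorphic there. They are bounded, because $\Phi$ tends to $0$ and $1$ at the two ends of the strip. Next, $(Ig)^\circ(x)=\int_x^\infty g^\circ\phi$, where we integrate vertically to the real axis and then along it. By (7), $\eta^\circ$ is holomorphic on the strip and bounded by some $B(y)$.

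In case (ii) we also need the growth of $B(y)$. We have
$$|\mathrm{Im}\,\Phi(x+iy)|\le D(y):=\int_0^y\frac{e^{t^2/2}}{\sqrt{2\pi}}\,dt\qquad(x\in\mathbb R,\ y\ge0),$$
so we can take $B(y)=\exp(Ce^{y^2/2})$.

Let $f=\eta^\circ\sqrt\phi$. Then $\mathcal L^kf(x)$ is the $k$-th derivative at $\zeta=0$ of $e^{\kappa^2(x\zeta+\zeta^2/2)}f(x+\zeta)$. Cauchy's estimate on $|\zeta|=y$ and the Gaussian factor $\sqrt\phi$ give $|\mathcal L^kf|_2\le Ck!\,y^{-k}B(y)e^{Cy^2}$.

Take $k=\lfloor y\kappa\sqrt{2j}\rfloor$. When $k\le j/2$, B.1 and Stirling's formula give
$$|[\eta]_j|\le Cj\,B(y)e^{Cy^2}e^{-y\kappa\sqrt{2j}}.$$
In case (i), fix $y$ close to $y_0$. In case (ii), take $y=\sqrt{\log j}$, so that $\log B(y)=O(\sqrt j)$. Insert these bounds in (9), and let $\epsilon\to0$ (and $y\to y_0$ in case (i)). ∎

### A.3.3 Lower bounds on the bias

Fix $\beta>l$, and define the wave packet $\psi_\xi$ by $\psi_\xi^\circ(x)=e^{-\beta x^2+i\xi x}$. Its derivatives up to order $2l$ vanish at $0$ and $1$.

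**Lemma A.7:** *For each $\epsilon>0$ there is $c>0$ with the following property. If $L\ge1$ and $\xi\ge(1+\epsilon)\omega\sqrt L$, then some $\tilde\psi_\xi\in H^l$ satisfies*
$$\|\psi_\xi-\tilde\psi_\xi\|_l+e^{L/2}\|A\tilde\psi_\xi\|\le Ce^{-cL}.$$
*Consequently $\|\mathcal R_\lambda A\psi_\xi\|_l\le Ce^{-cL}$ for all $\lambda\ge e^{-L}$.*

**Proof:** The function $f=\psi_\xi^\circ\phi^{1/2-l}$ is a constant times $e^{-\beta'x^2+i\xi x}$, with $\beta'>0$. Let $f_j=(f,h_j)$ and $n=\lfloor(1+\epsilon)L/\alpha\rfloor$. By B.2 and a Gaussian integral in the variables $x\pm x'$,
$$\sum_je^{-\tau j}|f_j|^2=C'_\tau\exp\Big\{-\frac{t\,\xi^2}{\kappa^2+2\beta't}\Big\},\qquad t=\tanh(\tau/2),$$
where $C'_\tau$ does not depend on $\xi$.

We have $\xi^2\ge(1+\epsilon)2\kappa^2n$, and $t\sim\tau/2$ as $\tau\to0$. A small fixed $\tau$ therefore gives
$$\sum_{j<n}|f_j|^2\le e^{\tau n}\sum_je^{-\tau j}|f_j|^2\le Ce^{-cL}.$$
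Define $\tilde\psi_\xi^\circ=\phi^{l-1/2}(f-\sum_{j<n}f_jh_j)$. Then (5) bounds $\|\psi_\xi-\tilde\psi_\xi\|_l$, and Lemma A.1 gives $\|A\tilde\psi_\xi\|\le Ce^{-\alpha n/2}$.

The last claim holds because $\mathcal R_\lambda A$ is a contraction of $H^l$ and $\mathcal R_\lambda$ has norm at most $\lambda^{-1/2}$. ∎

**Lemma A.8:** *Let $l\ge1$, let the penalty have order $m\in\{0,l\}$, and let $\epsilon>0$. There is $c>0$ such that, for all large $L$, some real $\psi$ satisfies*
$$\|\psi\|_l=1,\qquad (1-\epsilon)(2\pi\omega_m^2L)^{-l}\le\|\psi\|^2\le CL^{-l},\qquad\sup_{\lambda\ge e^{-L}}\|\mathcal R_\lambda A\psi\|\le e^{-cL}.$$
*If $m=l$, we can also require $\|A\psi\|\le e^{-(1/2+c)L}$.*

**Proof:** As $\xi\to\infty$,
$$\frac{\|\mathrm{Re}\,\psi_\xi\|^2}{\|\mathrm{Re}\,\psi_\xi\|_l^2}\sim\xi^{-2l}\,\frac{\int e^{-2\beta x^2}\phi\,dx}{\int e^{-2\beta x^2}\phi^{1-2l}\,dx}.$$
The ratio of integrals tends to $(2\pi)^{-l}$ as $\beta\to\infty$. Take $\beta$ large and $\xi=(1+\epsilon')\omega_m\sqrt L$ with $\epsilon'$ small, and use Lemma A.7 with order $m$. Normalize $\mathrm{Re}\,\psi_\xi$ if $m=0$, and $\mathrm{Re}\,\tilde\psi_\xi$ if $m=l$. ∎

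**Lemma A.9:** *Let $\underline b(L)=\inf_{\lambda\ge e^{-L}}\|\mathcal B_\lambda\|$. In case (i) of Proposition 3, $\limsup_{L\to\infty}\log\underline b(L)/\sqrt L\ge-y_0\omega$. In case (ii), $\liminf_{L\to\infty}\log\underline b(L)/\sqrt{L\log L}\ge-\omega$.*

**Proof:** Let $\mathcal D=\sum_{k\le l}(-1)^k\nabla^{2k}$, $W=(\mathcal D\varphi_0)^\circ\phi\,e^{-\beta x^2}$ and $F(\xi)=\int W(x)e^{i\xi x}dx$. Integration by parts gives
$$\langle\varphi_0,\psi_\xi\rangle_l=F(\xi),\qquad|\langle\mathcal B_\lambda,\psi_\xi\rangle_l|=|\langle\mathcal B_\lambda,\mathcal D\psi_\xi\rangle|\le C\xi^{2l}\|\mathcal B_\lambda\|.$$
Since $\mathcal R_\lambda A$ is self-adjoint on $H^l$, $\langle\varphi_\lambda,\psi_\xi\rangle_l=\langle\varphi_0,\mathcal R_\lambda A\psi_\xi\rangle_l$. Lemma A.7 then yields

$$C\xi^{2l}\,\underline b(L)\ge|F(\xi)|-Ce^{-cL}\qquad\text{for }\xi\ge(1+\epsilon)\omega\sqrt L.\tag{10}$$

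*Case (i).* Suppose that $|F(\xi)|=O(e^{-y|\xi|})$ for some $y>y_0$. Then $W$, and hence $(\mathcal D\varphi_0)^\circ$, extends holomorphically to $|\mathrm{Im}\,x|<y$. But $\varphi_0^\circ$ solves a linear differential equation with this right side, entire coefficients, and a leading coefficient without zeros. So $\varphi_0^\circ$ extends too, which contradicts the definition of $y_0$.

As $|F|$ is even, $|F(\xi)|\ge e^{-(y_0+\epsilon)\xi}$ along some sequence $\xi\to\infty$. Apply (10) with $\xi=(1+\epsilon)\omega\sqrt L$, and let $\epsilon\to0$.

*Case (ii).* The function $\mathcal D\varphi_0$ is a trigonometric polynomial with the same largest frequency $\mu>0$ as $\varphi_0$. Since $\Phi(iy)=\frac12+iD(y)$, for large $y$ we have
$$\Big|\int F(\xi)e^{\xi y}d\xi\Big|=2\pi|W(iy)|\ge ce^{\mu D(y)}.$$
A shift of contour gives $|F(\xi)|\le C\exp\{\mu D(y')+Cy'^2-\xi y'\}$ for all real $\xi$ and all $y'\ge0$.

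Put $\xi_0=(1+\epsilon)\omega\sqrt L$, and define $y$ by $\mu D'(y)=(1+\epsilon)\xi_0$. Then $y\sim\sqrt{\log L}$. For a small fixed $\delta$, the function $\mu D'$ lies between $(1+\epsilon/2)\xi_0$ and $(1+3\epsilon/2)\xi_0$ on $[y-\delta/y,\,y+\delta/y]$.

Use $y'=y-\delta/y$ for $\xi\le\xi_0$, and $y'=y+\delta/y$ for $\xi\ge(1+2\epsilon)\xi_0$. These two ranges contribute at most
$$Cy\exp\{\mu D(y)+Cy^2-\delta\epsilon\xi_0/(2y)\}=o(e^{\mu D(y)})$$
to the integral. Since $D(y)\asymp\xi_0/y$, some $\xi\in[\xi_0,(1+2\epsilon)\xi_0]$ satisfies $|F(\xi)|\ge e^{-\xi y}$. Apply (10), and let $\epsilon\to0$. ∎

### A.3.4 Variance and information bounds

Let $V_T(\lambda)$ be the first term in (2). By Proposition 1,
$$V_T(\lambda_T)\le\frac1{T\lambda_T}\sum_j\frac{\nu_{l,j}}{\lambda_T+\nu_{l,j}}\le\frac{C\log T}{T\lambda_T}.$$
For fixed $l$, this term and the bound in Proposition 2 are both

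$$O\big(\exp\{-\tfrac12(\log T)^{3/4}\}\big).\tag{11}$$

This is negligible relative to every rate in Propositions 3 and 4.

**Lemma A.10:** *Let $\epsilon>0$.*

(i) *If $l\ge1$, then $\inf_{\lambda\le T^{-1-\epsilon}}V_T(\lambda)\to\infty$.*

(ii) *If $\mathcal B_\lambda$ is the bias of the $L^2$ penalty at $\lambda=T^{-1-2\epsilon}$, then*
$$(1+T^{-\epsilon}\|\varphi_0\|^2)\,O_T\ge\|\mathcal B_\lambda\|^2-T^{-2\epsilon}\|\varphi_0\|^2.$$

**Proof:** (i) Since $V_T$ is decreasing, we may take $\lambda=T^{-1-\epsilon}$. Take $\psi$ from Lemma A.8 with $m=l$ and $L=\log T$, and with a tolerance $\epsilon'$ such that $1-\epsilon'>(1+\epsilon)^{-l}$. Lemma A.5, applied to $\varphi_0=\psi$, gives
$$\|\mathcal R_\lambda A\psi\|\ge\|\psi\|-\|\mathcal R_\lambda A\psi-\psi\|\ge c(\log T)^{-l/2}.$$
Now $TV_T(\lambda)$ is the squared Hilbert–Schmidt norm of $\mathcal R_\lambda$ as an operator into $L^2$. Hence $V_T(\lambda)\ge\|\mathcal R_\lambda A\psi\|^2/(T\|A\psi\|^2)\to\infty$.

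(ii) In (3), keep only the indices with $\varrho^{2j}\le T^{-1-\epsilon}$. For all other indices, $\lambda/(\lambda+\varrho^{2j})\le T^{-\epsilon}$. ∎

The next lemma is a two-point bound in the reduced-form submodel of Chen and Reiss (2011).

**Lemma A.11:** *Suppose that $\|\psi_T\|_\infty\to0$ and $T\|A\psi_T\|^2\to0$, and let $a\in\{1,2\}$. For large $T$, there are two distributions satisfying Assumption 1, with $\varphi_0=\pm\psi_T$, such that every estimator has $E\|\check\varphi-\varphi_0\|^a\ge(1-o(1))\|\psi_T\|^a$ under one of them.*

**Proof:** Let $Y=\pm(A\psi_T)(Z)+\varepsilon$, with $\varepsilon\sim N(0,1/2)$ independent of $(X,Z)$. Then $E[U|Z]=0$ and $E[U^2|Z]\le1/2+\|\psi_T\|_\infty^2$. The Kullback–Leibler divergence between the two samples is $4T\|A\psi_T\|^2\to0$, so their total variation distance tends to zero. Finally, $\|g-\psi_T\|^a+\|g+\psi_T\|^a\ge2\|\psi_T\|^a$ for every $g$. ∎

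### A.3.5 Rates and constants (proof of Propositions 3 and 4)

*Proposition 3.* The statement on the bias follows from Lemmas A.6 and A.9. The upper bounds on all three risks follow from Lemma A.6 at $\lambda=\lambda_T$, together with (11) and $\log(1/\lambda_T)\sim\log T$.

For the lower bounds, fix $\epsilon>0$. If $l\ge1$, Lemma A.10 (i) gives $M^*_{T,l}\ge\min\{1,\underline b((1+\epsilon)\log T)^2\}$ for large $T$. If $l=0$, Lemma A.10 (ii) bounds $O_T$, and hence $M^*_{T,0}$, from below in terms of $\underline b((1+2\epsilon)\log T)^2$.

Apply Lemma A.9 and let $\epsilon\to0$. Since $\underline b$ is nonincreasing, the restriction to integer $T$ does not affect the upper limit in case (i). For $\hat\varphi_l$, use $\|\mathcal B_{\lambda_T}\|\ge\underline b(\log T)$, Proposition 2 and (11). ∎

*Proposition 4.* All upper bounds follow from Lemma A.5 at $\lambda=\lambda_T$ and (11).

For the minimax lower bound, apply Lemma A.11 to the function of Lemma A.8 with $m=l$ and $L=\log T$. Its sup norm tends to zero, because $\|\psi\|_\infty^2\le\|\psi\|^2+2\|\psi\|\|\nabla\psi\|$.

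For $M_{T,l}$, Lemma A.10 (i) excludes $\lambda<T^{-1-\epsilon}$. For all larger $\lambda$, the function of Lemma A.8 with $L=(1+\epsilon)\log T$ has bias of norm $(1-o(1))\|\psi\|$.

For part (ii), use Lemma A.8 with $m=0$ and $L=(1+2\epsilon)\log T$, then Lemma A.10 (ii) and (3). In each case, let $\epsilon\to0$. ∎

## Appendix 4: Proof of Proposition 5

*Upper bound.* Let $l=l_T$. Then $(l-1)!=T^{1/3+o(1)}$, $l^{l/2}=T^{1/6+o(1)}$, and $C^l=T^{o(1)}$ for any constant $C$. In particular, $\|\varphi_0\|_l\le T^{o(1)}$ uniformly on $\mathcal E_R$.

By (8), the error $v=\hat\varphi_l-\varphi_0$ satisfies
$$\|v\|_l\le\|\hat u\|/\sqrt{\lambda_T}+\|\varphi_0\|_l,\qquad\|Av\|\le\|\hat u\|+\sqrt{\lambda_T}\,\|\varphi_0\|_l+\Delta\|v\|_l.$$
The moment bounds of A.3.1 are uniform in $l$. With the Cauchy–Schwarz inequality, they give $E\|v\|_l^2\le T^{o(1)}$ and $E\|Av\|\le T^{-1/2+o(1)}$. Lemma A.3 (ii) with $k=l$ then yields
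$$E\|v\|\le T^{-1/3+o(1)}+T^{1/6-1/2+o(1)}=T^{-1/3+o(1)}.$$

*Lower bound.* Fix $\epsilon\in(0,1/4)$. For large $k$, let $r=\lceil\epsilon k\rceil$ and $m=k-2r$. By counting dimensions, there is a polynomial $Q\neq0$ of degree at most $m$ such that $p(u)=(u(1-u))^rQ(u)$ satisfies
$$\int p^\circ(x)\,x^je^{-x^2/(2\sigma^2)}dx=0\qquad\text{for }j<m.$$

In the integral defining $Ap(z)$, we may therefore replace $e^{\varrho xz/\sigma^2}$ by its Taylor remainder of order $m$. We use three bounds:

- the remainder of $e^y$ is at most $|y|^me^{|y|}/m!$;
- $e^{-(|x|-\varrho|z|)^2/(2\sigma^2)}\le1$;
- $\Phi(1-\Phi)\le e^{-x^2/2}$.

They give
$$|Ap(z)|\le\frac{C^m|z|^m}{m!}\|Q\|_\infty\int|x|^me^{-rx^2/2}dx.$$
Since $E[Z^{2m}]\le(2m)^m$ and $m/r\le1/\epsilon$, we get $\|Ap\|\le C^km^{-m/2}\|Q\|_\infty$.

A polynomial of degree at most $k$ is bounded on the disc $|u|\le2$ by $C^k$ times its $L^2[1/4,3/4]$ norm, as its Legendre expansion shows. Hence $\|Q\|_\infty\le C^k\|p\|$, and
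$$\|Ap\|\le k^{-(1/2-\epsilon)k+o(k)}\|p\|.$$
With Lemma A.3 (i), this proves the formula for the sieve measure in Section 6.

The same bound on the disc and Cauchy's estimate give $\|\nabla^jp\|_\infty\le C_1^kj!\,\|p\|$ for some constant $C_1$. Let $\psi=p/(C_1^kk!\,\|p\|)$. All derivatives of $\psi$ are bounded by $1$, and
$$\|\psi\|_\infty\le1/k!,\qquad\|\psi\|=k^{-k+o(k)},\qquad\|A\psi\|\le k^{-(3/2-\epsilon)k+o(k)}.$$
Take $k\sim\log T/\{(3-4\epsilon)\log\log T\}$. Then $T\|A\psi\|^2\to0$ and $\|\psi\|=T^{-1/(3-4\epsilon)+o(1)}$. Apply Lemma A.11 with $a=1$, and let $\epsilon\to0$. ∎
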